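# A Short Proof of the Proximity of Weighted and Layered Least Squares Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the weighted least squares (WLS) problem $\min_x\sum_{i=1}^p\|D_i(A_ix-b_i)\|^2$, where $A=[A_1;\dots;A_p]$ has full column rank and the $D_i$ are positive definite diagonal matrices. Let $g$ be the gap between consecutive blocks of weights. For $g\ge1$, Kitahara and Tsuchiya proved that the WLS solution differs from the layered least squares (LLS) solution by $O(\chi_A\bar\chi_A^{2(p+1)}g^{-2}\|b\|)$, and that the residuals differ by $O(\bar\chi_A^{2p+3}g^{-2}\|b\|)$, where $\chi_A$ and $\bar\chi_A$ are condition numbers of $A$. We give a short, self-contained proof of their theorem, including its explicit constants. The proof shows that the LLS solution is the exact WLS solution for a perturbed right-hand side, which is read off from the Lagrange multipliers. It also yields the bounds $3\chi_A\bar\chi_A^{2}g^{-2}\|b\|$ and $3\bar\chi_A^{3}g^{-2}\|b\|$, which do not depend on $p$ and are tight in the worst case up to the factor 3.

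## 1 Introduction

We are given $p\ge2$ layers of data $A_i\in\Re^{m_i\times n}$, $b_i\in\Re^{m_i}$, each with a positive definite diagonal weight matrix $D_i$. The weighted least squares (WLS) problem is

$$\min_x\ \sum_{i=1}^p\|D_i(A_ix-b_i)\|^2. \tag{1}$$

Stack the data as $A=[A_1;\dots;A_p]\in\Re^{m\times n}$ and $b=[b_1;\dots;b_p]$, and put $D=\mathrm{diag}(D_1,\dots,D_p)$. Every vector in $\Re^m$ is split into layers in the same way as $b$. Norms are Euclidean for vectors and spectral for matrices. Throughout, $A$ has full column rank, so (1) has the unique solution

$$x^*_{WLS}=Pb,\qquad P=(A^TD^2A)^{-1}A^TD^2.$$

The layered least squares (LLS) problem gives each term of (1) absolute priority over the later ones. Put

$$X_0=\Re^n,\qquad X_i=\operatorname*{argmin}_{x\in X_{i-1}}\|D_i(A_ix-b_i)\|^2,\quad i=1,\dots,p. \tag{2}$$

The set $X_p$ consists of one point, the LLS solution $x^*_{LLS}$. Its distance from $x^*_{WLS}$ is governed by the gap

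$$g=\min_{1\le i<p}\frac{\min(D_i)}{\max(D_{i+1})},$$

where $\min(D_i)$ and $\max(D_i)$ are the extreme diagonal entries of $D_i$.

LLS comes from the interior-point method of Vavasis and Ye [11], who showed that it is the limit of WLS as the layers are scaled apart. Kitahara and Tsuchiya [4], extending Tsuchiya's treatment of scalar weights [9], made this quantitative in terms of the condition numbers $\chi_A$ and $\bar\chi_A$ defined in Section 3. Their main theorem [4, Theorem 4.1] states that, for $g\ge1$,

$$\|x^*_{WLS}-x^*_{LLS}\|\le\Gamma\chi_A\|b\|,\qquad \|A(x^*_{WLS}-x^*_{LLS})\|\le\Gamma\bar\chi_A\|b\|, \tag{3}$$

where

$$\Gamma=\{(1+\bar\chi_A^2)^{p-1}-1\}\,\{\bar\chi_A^4+2\bar\chi_A(1+\bar\chi_A^2+\bar\chi_A^4g^{-2})\}\,g^{-2}.$$

(The left side of the residual bound is misprinted in [4, (23)]. We state the bound announced and proved there.)

Their proof, the only earlier proof of (3) known to us, first transforms $A$ into a basis block lower-triangular form. For two layers, it inverts the normal matrix by Schur complements and the Sherman–Morrison–Woodbury formula, and estimates four error blocks. A recursion on the layers, which needs the condition numbers of various submatrices, then gives the general case.

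Several related comparisons are known. Van Loan [10] and Stewart [7] analyzed weighting for equality constrained least squares, using the generalized singular value and QR decompositions, respectively. Wei [12] compared stiffly weighted and multi-level constrained pseudoinverses. Monteiro and Tsuchiya [5] compared the affine scaling and LLS directions of interior-point methods.

The present paper contributes the following.

1. We prove (3) from a single estimate, Lemma 4.1, which treats all layers at once. No normal form, block inversion or recursion of error bounds is needed.

2. The same argument replaces $\Gamma$ by $\theta\bar\chi_A^2$, where
$$\theta=g^{-2}+g^{-4}+\dots+g^{-2(p-1)},$$
and also by $3\bar\chi_A^2g^{-2}$. The exponential dependence on $p$ in (3) is therefore unnecessary.

Three ideas are borrowed. Shifting a penalized constraint by its multiplier divided by the penalty weight is classical in the method of multipliers [6]; compare the correction procedure in [10]. Bases adapted to the layers underlie the triangular form of [4, 9]. Transferring norm bounds from WLS to LLS by a limit is due to [11]. What we add is the observation that, when the multipliers are chosen as basic solutions, the shifts of all the layers can be summed and bounded with only one factor $\bar\chi_A$.

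Section 2 records the optimality condition of LLS. Section 3 recalls the classical properties of the condition numbers, with proofs. Section 4 proves the main theorem.

## 2 The optimality condition of the layered least squares method

**Proposition 2.1** *The set $X_p$ is a single point $x^*_{LLS}$. Let $r=b-Ax^*_{LLS}$. For each $i$, the vector $A_i^TD_i^2r_i$ lies in the span of the rows of $A_1,\dots,A_{i-1}$. For $i=1$ this means that it is zero.*

**Proof.** Let $K_i=\{d: A_1d=0,\dots,A_id=0\}$ and $K_0=\Re^n$. If $X_{i-1}$ is a translate of $K_{i-1}$, then the affine set $D_iA_iX_{i-1}$ has exactly one point nearest to $D_ib_i$, so $X_i$ is a translate of $K_i$. Hence this holds for every $i$, and $K_p=\{0\}$ gives the first claim.

Since $x^*_{LLS}\in X_i$ minimizes the $i$-th objective over a translate of $K_{i-1}$, the gradient $-2A_i^TD_i^2r_i$ lies in $K_{i-1}^\perp$. This is the stated span. □

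The description of $X_{i-1}$ as a translate of $K_{i-1}$ also shows that (2) agrees with the stepwise definition of LLS in [4]. From now on, $r$ denotes the LLS residual.

## 3 Condition numbers

A *basis* is a nonsingular $n\times n$ submatrix $B$ of $A$, identified with its set of row indices. Let $\mathcal B$ be the set of bases, and let $b_B$ and $D_B$ be the corresponding parts of $b$ and $D$.

**Definition 3.1**
$$\chi_A=\max_{B\in\mathcal B}\|B^{-1}\|,\qquad \bar\chi_A=\max_{B\in\mathcal B}\|AB^{-1}\|.$$

Since $AB^{-1}$ contains an identity matrix, $\bar\chi_A\ge1$. The next proposition involves neither layers nor the gap. It is classical, as is its proof; see Dikin [2], Ben-Tal and Teboulle [1], Forsgren [3], and Todd, Tunçel and Ye [8].

**Proposition 3.1** *For every positive definite diagonal $D$,*

$$\|P\|\le\chi_A,\qquad\|AP\|\le\bar\chi_A,\qquad\|I-AP\|\le\bar\chi_A.$$

**Proof.** Let $b$ be arbitrary, and let $A^{(k)}$ be $A$ with its $k$-th column replaced by $b$. By Cramer's rule, the $k$-th entry of $Pb$ is $\det(A^TD^2A^{(k)})/\det(A^TD^2A)$. Expanding both determinants by the Cauchy–Binet formula and applying Cramer's rule to each basis gives

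$$Pb=\sum_{B\in\mathcal B}\lambda_BB^{-1}b_B,\qquad \lambda_B=\frac{\det(D_BB)^2}{\sum_{B'\in\mathcal B}\det(D_{B'}B')^2}. \tag{4}$$

This is a convex combination, so the first two bounds follow.

For the third, it suffices to bound $\|b-AB^{-1}b_B\|$ for each $B$. This norm is zero if $m=n$. Otherwise, order the rows so that $AB^{-1}=[I;N]$. The norm then equals $\|[-N,\ I]\,b\|$, and
$$\|[-N,\ I]\|^2=1+\|N\|^2=\|AB^{-1}\|^2\le\bar\chi_A^2.\qquad\square$$

If the weights are 1 on a basis $B$ and tend to 0 elsewhere, then $\lambda_B\to1$ in (4). Hence $\chi_A=\sup_D\|P\|$ and $\bar\chi_A=\sup_D\|AP\|$, so Definition 3.1 agrees with [4, Definition 3.1].

## 4 Analysis of the difference between the two solutions

### 4.1 A perturbation of the right-hand side

Since $PA=I$, we have $x^*_{WLS}-x^*_{LLS}=Pr$. The residual $r$ need not be small. However, $Pr$ depends on $r$ only through $A^TD^2r$, so we may replace $r$ by any vector with the same image under $A^TD^2$. Proposition 2.1 lets us move the contribution of each layer onto earlier layers, whose larger weights make the replacement short.

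**Lemma 4.1** *There is $s\in\Re^m$ such that $A^TD^2s=A^TD^2r$ and $\|s\|\le\theta\bar\chi_A\|r\|$.*

**Proof.** Fix $i$. Take a maximal linearly independent set of rows of $A_1,\dots,A_{i-1}$ and extend it to a basis $B$. The unique solution of $B^Tv=A_i^TD_i^2r_i$ is
$$v=(A_iB^{-1})^TD_i^2r_i.$$
By Proposition 2.1, $v$ vanishes on the rows added in the extension. Also $\|A_iB^{-1}\|\le\|AB^{-1}\|\le\bar\chi_A$. Padding $v$ with zeros outside $B$ therefore gives $y^i\in\Re^m$ with

$$A^Ty^i=A_i^TD_i^2r_i,\qquad y^i_j=0\ \text{ for } j\ge i,\qquad \|y^i\|\le\bar\chi_A\max(D_i)^2\|r_i\|.$$

Set $s=D^{-2}(y^1+\dots+y^p)$. Then $A^TD^2s=\sum_iA_i^TD_i^2r_i=A^TD^2r$.

The definition of $g$ gives $\max(D_{j+k})\le g^{-k}\min(D_j)$ for $k\ge1$. With the convention $r_i=0$ for $i>p$, we obtain

$$\|s_j\|\le\sum_{i=j+1}^p\frac{\|y^i\|}{\min(D_j)^2}\le\bar\chi_A\sum_{k=1}^{p-1}g^{-2k}\|r_{j+k}\|,\qquad j=1,\dots,p.$$

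For each $k$, the vector $(\|r_{j+k}\|)_{j=1}^p$ has norm at most $\|r\|$. The triangle inequality in $\Re^p$ now gives $\|s\|\le\theta\bar\chi_A\|r\|$. □

Thus $x^*_{LLS}=P(b-s)$ is the exact WLS solution for the right-hand side $b-s$.

### 4.2 The main theorem

**Theorem 4.1** *Let $A$ have full column rank, let $D_1,\dots,D_p$ be positive definite diagonal matrices with gap $g$, and let $\theta=\sum_{k=1}^{p-1}g^{-2k}$. Then*

$$\|x^*_{WLS}-x^*_{LLS}\|\le\theta\chi_A\bar\chi_A^2\|b\|,\qquad \|A(x^*_{WLS}-x^*_{LLS})\|\le\theta\bar\chi_A^3\|b\|. \tag{5}$$

*In particular, the Kitahara–Tsuchiya bounds (3) hold for $g\ge1$.*

**Proof.** We have $x^*_{WLS}-x^*_{LLS}=Pr=Ps$, with $s$ as in Lemma 4.1. By Proposition 3.1,

$$\|x^*_{WLS}-x^*_{LLS}\|\le\theta\chi_A\bar\chi_A\|r\|,\qquad \|A(x^*_{WLS}-x^*_{LLS})\|\le\theta\bar\chi_A^2\|r\|. \tag{6}$$

To bound $\|r\|$, replace each $D_i$ by $t^{-i}D_i$ with $t>0$. The sets (2) do not change, so neither do $x^*_{LLS}$ and $r$, while the gap becomes $tg$. By (6), the corresponding WLS solutions converge to $x^*_{LLS}$ as $t\to\infty$. Their residuals have norm at most $\bar\chi_A\|b\|$ by Proposition 3.1. Hence $\|r\|\le\bar\chi_A\|b\|$, and (5) follows.

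Finally, if $g\ge1$, Bernoulli's inequality gives

$$\theta\bar\chi_A^2\le(p-1)\bar\chi_A^2g^{-2}\le\{(1+\bar\chi_A^2)^{p-1}-1\}g^{-2}\le\Gamma.$$

So (5) implies (3). □

**Remark.** Theorem 4.1 of [4] also writes the differences of the solutions and of the residuals as $G^{-1}(S_W-S_L)b$ and $-T(S_W-S_L)b$. There $T=AG^{-1}$ is block lower-triangular with diagonal blocks $T_{ii}$ of full column rank, $S_W=(T^TD^2T)^{-1}T^TD^2$, and $u=S_Lb$ is given by

$$u_i=(T_{ii}^TD_i^2T_{ii})^{-1}T_{ii}^TD_i^2\Big(b_i-\sum_{j<i}T_{ij}u_j\Big),\qquad i=1,\dots,p. \tag{7}$$

These expressions amount to a change of variables. First, $S_W=GP$, so $S_Wb=Gx^*_{WLS}$. Second, by Proposition 2.1, $G^{-T}A_i^TD_i^2r_i$ is a combination of rows from the first $i-1$ layers of $T$, and those rows vanish in column block $i$. Hence $T_{ii}^TD_i^2r_i=0$, which is (7) for $u=Gx^*_{LLS}$. Thus $S_Lb=Gx^*_{LLS}$, and both expressions follow.

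### 4.3 The number of layers and sharpness

The proof of the Kitahara–Tsuchiya theorem is complete. We close with two supplements.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, for every $p\ge2$ and $g>0$,*

$$\|x^*_{WLS}-x^*_{LLS}\|\le3\chi_A\bar\chi_A^2g^{-2}\|b\|,\qquad \|A(x^*_{WLS}-x^*_{LLS})\|\le3\bar\chi_A^3g^{-2}\|b\|.$$

**Proof.** If $g^2\ge3/2$, then $\theta\le g^{-2}/(1-g^{-2})\le3g^{-2}$, and (5) applies.

Otherwise $3\bar\chi_A^2g^{-2}>2$. Every WLS solution $x$ satisfies $\|x\|\le\chi_A\|b\|$ and $\|Ax\|\le\bar\chi_A\|b\|$. So does $x^*_{LLS}$, which is a limit of WLS solutions by the proof of Theorem 4.1. The triangle inequality gives both bounds. □

**Proposition 4.1** *For each $p\ge2$, neither inequality in (5) remains valid if its right side is multiplied by a constant less than 1. The constant 3 in Corollary 4.1 cannot be replaced by a constant less than 1.*

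**Proof.** Take $n=1$ and one row per layer. For $a>1$, let

$$A=[1;a;1;\dots;1],\qquad b=[1;0;\dots;0],\qquad g=a^2,\qquad D_i=g^{1-i}.$$

Then $\chi_A=\|b\|=1$ and $\bar\chi_A^2=\|A\|^2=a^2+p-1$. The two solutions are $x^*_{LLS}=1$ and $x^*_{WLS}=1/(1+\sigma)$, where $\sigma=\theta+(a^2-1)g^{-2}$. In both inequalities of (5), the ratio of the left side to the right side is

$$\frac{\sigma}{(1+\sigma)\,\theta\,(a^2+p-1)}.$$

As $a\to\infty$, we have $\theta\sim g^{-2}=a^{-4}$ and $\sigma\sim a^{-2}$. So this ratio tends to 1, and the corresponding ratio in Corollary 4.1 tends to $1/3$. □
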